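# Exact Stability of Weighted Majority Voting: Two Sources Are the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

*Weighted Majority Voting* (WMV) is optimal when each source is weighted by the log-odds of its trustworthiness, but a decision maker only has estimates. We determine how much accuracy this can cost when the ratios of estimated to true weights differ by at most a factor $r$. The sources are conditionally independent, their number is arbitrary, and the estimates may be biased.

For two equally likely options, we prove that the log-odds of the accuracy achieved are at least $1/r$ times the log-odds of the optimal accuracy. Two sources attain this bound. The inequality holds not only for votes, but for arbitrary finite-valued sources whose log-likelihoods are reweighted. For $K$ equally likely options and uniformly spread errors, the worst loss of WMV is again exactly that of two sources. For arbitrary priors and arbitrary finite-valued sources, we prove two further inequalities, sharp when the optimal and the achieved error probabilities sum to less than one. They show that, in the worst case, underweighting the sources relative to the prior is safer than overweighting them.

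## 1 Introduction

Crowdsourcing platforms, rating systems and classifier ensembles combine sources of unequal quality. The best way to combine independent votes is to weight each source by the log-odds of its *trustworthiness*, the probability that it reports correctly [14, 15]. In practice the weights are computed from an estimate, called *trust*.

Bai, Wang, Muller, Cheng and Chen [1] asked whether WMV is stable under this substitution. They bounded the expected loss for unbiased trust, using one factor per source. Their experiments suggested that the number of sources hardly matters and that underestimation is less harmful than overestimation. They left biased trust and dependent sources for future work.

We solve the worst-case problem for relative errors in the weights. Say that the weights have *distortion* at most $r$ if the ratios of estimated to true weights lie within a factor $r$ of one another. Let $\omega$ be the optimal accuracy and $\hat\omega$ the accuracy achieved. For independent sources and two equally likely options, we prove

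$$
\ln\frac{\hat\omega}{1-\hat\omega}\;\ge\;\frac1r\,\ln\frac{\omega}{1-\omega}.
$$

The two log-odds are the weights that the committee's decisions would themselves deserve in a further vote. So the weight of a committee is distorted no more than the weights of its members. For example, suppose every weight is correct to within $10\%$ and the optimal error is $1\%$. Then the error achieved is below $2.3\%$, with two sources or with a million.

There are three main results.

- **Theorem 1** is the inequality above, and shows that it describes all attainable pairs $(\omega,\hat\omega)$. It covers asymmetric annotators, graded reports and any other independent finite-valued signals, with one multiplier on the log-likelihood of each.
- **Theorem 2** gives the exact worst-case loss of WMV for $K$ equally likely options with uniformly spread errors.
- **Theorem 3** treats any prior and any number of options, and separates underweighting from overweighting. Its underweighting part allows dependent sources, under an ordering condition on the multipliers.

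Section 2 reviews related work and Section 3 sets up the model. Section 4 proves three sensitivity lemmas, and Section 5 derives the stability theorems from them.

## 2 Related Work

The closest work is [1]. For independent, unbiased trustworthiness variables within $\delta_i$ of the trust values $\hat p_i$, it bounds the expected loss by

$$
(1-\omega_0)\Big(1-\prod_i\Big(1-\frac{\delta_i}{2(1-\hat p_i)}\Big)\Big),
$$

where $\omega_0$ is the accuracy computed from trust. This approaches the trivial bound $1-\omega_0$ when $\sum_i\delta_i/(1-\hat p_i)$ is large. Berend and Kontorovich [2] also analyze estimated weights, with error terms that accumulate over the sources. The optimal error itself is estimated in [2, 6, 11, 13]. Those upper and lower estimates do not meet, so they do not yield a loss that vanishes as the weights become correct. Boroumand and Guillén i Fàbregas [4] study the error exponents of mismatched likelihood ratio tests. Our results are non-asymptotic.

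For estimating a mean there is a classical analogue: weights with distortion $r$ have efficiency at least $4r/(1+r)^2$ (see [3]). That loss is quadratic in $r-1$, whereas the worst loss for voting is linear. In economics, multipliers on log-likelihoods form Grether's model of belief updating [7]. Von Beringe and Whitmeyer [16] show qualitatively that underreaction to information is safer than overreaction.

We borrow several tools. Lemma 1 adapts the "be the leader" argument of online learning [10]. Lemmas 2 and 3 use Harris's inequality [8]. The correlation of random matchings in Lemma 3 is a special case of a theorem of Johnson, Leader and Long [9], and we prove it directly. The passage to the vertices of a box in Theorem 2 follows the extreme-distribution argument of [1]. Theorem 3 uses Hölder's inequality in the manner of Chernoff bounds.

## 3 Preliminaries

There are $K\ge2$ options. The correct option $O$ has a prior $\pi$ with positive entries. Source $i\in\{1,\dots,n\}$ gives feedback $x_i$ from a finite set, with probability $q_i(x_i|k)>0$ when $O=k$. Unless stated otherwise, the sources are independent given $O$. This includes the model of Dawid and Skene [5]. Put

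$$
J(x,k)=\pi_k\prod_{i=1}^n q_i(x_i|k).
$$

A rule $D$ has accuracy $\sum_xJ(x,D(x))$. An optimal rule $G$ chooses a maximizer of $J(x,\cdot)$, and we write $\omega$ for its accuracy.

**Definition 1 (Weighted rule and distortion).** Given multipliers $c_0,\dots,c_n>0$, the *weighted rule* $D$ chooses an option maximizing

$$
c_0\ln\pi_k+\sum_{i=1}^n c_i\ln q_i(x_i|k),
$$

with ties broken arbitrarily. Its accuracy is $\hat\omega$, and its *distortion* is $\max_{i,j}c_i/c_j$. If $\pi$ is uniform, $c_0$ has no effect and is left out of this maximum.

Throughout, the distortion is at most $r>1$, and $\rho=1/r$. A common rescaling puts all multipliers in $[\rho,1]$. We write $\varepsilon=1-\omega$ and $\hat\varepsilon=1-\hat\omega$ for the error probabilities, and set

$$
W(p)=\ln\frac{(K-1)p}{1-p},\qquad \sigma(w)=W^{-1}(w)=\frac{e^w}{e^w+K-1}.
$$

By *WMV* we mean the following special case. The prior is uniform. Source $i$ names the correct option with probability $p_i\in(1/K,1)$, and otherwise names a uniformly random wrong option. Its optimal weight is then $W(p_i)$. A trust value $\hat p_i\in(1/K,1)$ gives it the weight $W(\hat p_i)$, so $c_i=W(\hat p_i)/W(p_i)$. For $K=2$, our $\omega$ and $\hat\omega$ are the ideal accuracy $\omega(\boldsymbol p,\boldsymbol p)$ and the practical accuracy $\omega(\hat{\boldsymbol p},\boldsymbol p)$ of [1], up to the treatment of ties.

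**Example 1.** Two sources with $p_1\ge p_2$ receive equal trust. The optimal rule follows the first. WMV, with ties resolved for the second, follows the second. Hence $\omega=p_1$, $\hat\omega=p_2$, and the distortion is $W(p_1)/W(p_2)$.

When $p_1>p_2$, a slightly higher trust in the second source removes the tie and raises the distortion only slightly. Any number of sufficiently weak sources can then be added without changing either decision.

We use *Harris's inequality* [8] in the following form. If $\phi$ is a coordinatewise nondecreasing function and $\psi$ a coordinatewise nonincreasing function of finitely many independent, finite-valued real random variables, then $\mathbb E[\phi\psi]\le\mathbb E[\phi]\,\mathbb E[\psi]$.

## 4 Parameter Sensitivity

### 4.1 Reading the Sources in Order of Their Multipliers

Suppose $1=c_0\ge c_1\ge\dots\ge c_n\ge\rho$. After $j$ sources, define the score of option $k$, the leading score and the deficit of $k$ by

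$$
M_j(k)=\ln\pi_k+\sum_{i\le j}c_i\ln q_i(x_i|k),\qquad m_j=\max_kM_j(k),\qquad \Delta_j(k)=m_j-M_j(k).
$$

Let $R_0=e^{m_0}$ and $R_j=R_{j-1}\exp\big((m_j-m_{j-1})/c_j\big)$. Note that $R_j$ depends only on $x_1,\dots,x_j$.

**Lemma 1.** *With this ordering:*

1. *$\sum_{x_1,\dots,x_j}R_j\le\hat\omega$ for every $j$.*
2. *$J(x,k)\ge R_ne^{-r\Delta_n(k)}$ for every $x$ and $k$.*
3. *For every $\tau\in\{0,\dots,n\}$ and all fixed $x_1,\dots,x_\tau$,*
$$
\sum_{x_{\tau+1},\dots,x_n}\ \sum_{k\ne D(x)}\ \prod_{i>\tau}q_i(x_i|k)\le K-1 .
$$

*Proof.* If $k$ leads after $j-1$ sources, then $m_j-m_{j-1}\ge c_j\ln q_j(x_j|k)$. Hence

$$
\sum_{x_j}R_j\ge R_{j-1}. \tag{1}
$$

For every $k$, the definitions give

$$
\ln q_j(x_j|k)=\ln\frac{R_j}{R_{j-1}}-\frac{\Delta_j(k)-\Delta_{j-1}(k)}{c_j}. \tag{2}
$$

Sum (2) over $j>\tau$. Each intermediate $\Delta_j(k)\ge0$ has coefficient $1/c_{j+1}-1/c_j\ge0$, so

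$$
\sum_{j>\tau}\ln q_j(x_j|k)\ge\ln\frac{R_n}{R_\tau}+\Delta_\tau(k)-r\Delta_n(k). \tag{3}
$$

Taking $\tau=0$ and adding $\ln\pi_k=\ln R_0-\Delta_0(k)$ proves part 2. Since $\Delta_n(D(x))=0$, part 2 gives $\sum_xR_n\le\hat\omega$, and part 1 follows from (1).

Finally, (3) gives $\prod_{i>\tau}q_i(x_i|D(x))\ge R_n/R_\tau$. By (1), the right side sums to at least $1$ over $x_{\tau+1},\dots,x_n$. The sum in part 3 taken over all $k$ equals $K$, which proves part 3. ∎

The proof also applies to dependent sources, with $q_i(x_i|k)$ replaced by the conditional probability $q_i(x_i|x_1,\dots,x_{i-1},k)$.

### 4.2 Sensitivity with Two Options

In this subsection the options are $+$ and $-$, and the prior is uniform. Let $P=\prod P_i$ and $Q=\prod Q_i$ be the laws of the feedback under $+$ and $-$. Discard all sources with $P_i=Q_i$, and assume that some source remains. Order and scale the multipliers so that $1=c_0=c_1\ge\dots\ge c_n\ge\rho$. Put

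$$
L_i=\ln\frac{P_i(x_i)}{Q_i(x_i)},\qquad S=\sum_iL_i,\qquad T=\sum_ic_iL_i .
$$

Let $G=+$ exactly when $S\ge0$. The rule $D$ follows the sign of $T$. When $T=0$ we let $D$ oppose $G$, which can only lower $\hat\omega$. Since every $c_i$ is positive, both rules are nondecreasing functions of $(L_1,\dots,L_n)$.

Define

$$
a=P(G=+),\quad b=Q(G=-),\quad A=Q(D=-),\quad B=P(D=+).
$$

These lie in $(0,1)$, because every $L_i$ takes both signs. Put

$$
v=a+b-1=2\omega-1,\qquad \hat v=A+B-1=2\hat\omega-1 .
$$

Since $R_1=\frac12\max(P_1,Q_1)$, Lemma 1 gives $v\ge\hat v>0$. The following likelihood ratios therefore lie in $(0,1)$:

$$
u=\frac{1-b}{a}=1-\frac va,\quad u'=\frac{1-a}{b}=1-\frac vb,\quad z=\frac{1-B}{A}=1-\frac{\hat v}A,\quad z'=\frac{1-A}{B}=1-\frac{\hat v}B .
$$

**Lemma 2.** *Let $E=\{G=+,D=-\}$ and $E'=\{G=-,D=+\}$. Then*

$$
P(E)-Q(E)\le aA\min\{u^\rho-u,\ z-z^r\},
$$

$$
Q(E')-P(E')\le bB\min\{u'^\rho-u',\ z'-z'^r\}.
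$$

*Proof.* We prove the first line. The second follows by exchanging the options, since the argument does not depend on how $G$ breaks ties. Put

$$
\theta_i=\frac{c_i-\rho}{1-\rho}\in[0,1],\qquad X=\sum_i(1-\theta_i)L_i,\qquad Y=\sum_i\theta_iL_i .
$$

Then $S=X+Y$ and $T=\rho X+Y$. On $E$ we have $T\le0$, and therefore

$$
S\le(1-\rho)X\quad\text{and}\quad S\le(1-r)Y. \tag{4}
$$

*First bound.* Let $H=\max(e^X,1)$. The variable $X$ is a convex combination of subset sums $L_I=\sum_{i\in I}L_i$. By conditional Jensen, each of these satisfies

$$
\mathbb E_Q(e^{L_I}-1)_+\le\mathbb E_Q(e^S-1)_+=v.
$$

Convexity then gives $\mathbb E_Q(H-1)\le v$. Since $H\ge1$ and $Q(G=+)=au$, we get

$$
\mathbb E_Q[H\mid G=+]\le1+\frac v{au}=\frac1u .
$$

Now apply (4), Harris's inequality and Jensen's inequality in turn:

$$
\begin{aligned}
P(E)-Q(E)&=\mathbb E_Q[(e^S-1)\mathbf 1_E]\\
&\le\mathbb E_Q\big[(H^{1-\rho}-1)\mathbf 1_{G=+}\cdot\mathbf 1_{D=-}\big]\\
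&\le A\,\mathbb E_Q\big[(H^{1-\rho}-1)\mathbf 1_{G=+}\big]\\
&\le A\,au\,(u^{\rho-1}-1)=aA(u^\rho-u).
\end{aligned}
$$

*Second bound.* Let $\tilde H=\max(e^{-Y},1)$. The key estimate is

$$
\mathbb E_P(\tilde H-1)\le\hat v. \tag{5}
$$

Its right side is the advantage of the *weighted* rule, so the previous argument does not give it. We use Lemma 1 instead.

Put $N_j=2R_j/\prod_{i\le j}P_i(x_i)$. Then $N_0=1$, and $\mathbb E_PN_j\le2\hat\omega$ by part 1 of the lemma. By (2) and $\Delta_0(+)=0$,

$$
\Delta_j(+)=\sum_{i=1}^jc_i\ln\frac{N_i}{N_{i-1}}=c_j\ln N_j+\sum_{i=0}^{j-1}(c_i-c_{i+1})\ln N_i .
$$

This is a convex combination, so $\mathbb E_Pe^{\Delta_j(+)}\le2\hat\omega$. Also $\Delta_j(+)=(-T_j)_+$, where $T_j=\sum_{i\le j}c_iL_i$.

The numbers $\gamma_i=\theta_i/c_i=(1-\rho/c_i)/(1-\rho)$ are nonnegative and nonincreasing, with $\gamma_1=1$. Setting $\gamma_{n+1}=0$, we see that $Y=\sum_j(\gamma_j-\gamma_{j+1})T_j$ is a convex combination of the $T_j$. The function $t\mapsto\max(e^{-t},1)$ is convex, so $\mathbb E_P\tilde H\le2\hat\omega=1+\hat v$. This proves (5).

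Since $P(D=-)=Az$, it follows that $\mathbb E_P[\tilde H\mid D=-]\le1+\hat v/(Az)=1/z$. The function $t\mapsto 1-t^{1-r}$ is increasing and concave. So (4), Harris and Jensen give

$$
\begin{aligned}
P(E)-Q(E)&=\mathbb E_P[(1-e^{-S})\mathbf 1_E]\\
&\le\mathbb E_P\big[(1-\tilde H^{1-r})\mathbf 1_{D=-}\cdot\mathbf 1_{G=+}\big]\\
&\le a\,\mathbb E_P\big[(1-\tilde H^{1-r})\mathbf 1_{D=-}\big]\\
&\le a\,Az\,(1-z^{r-1})=aA(z-z^r).\qquad\blacksquare
\end{aligned}
$$

### 4.3 Sensitivity with Two Blocks of Votes

For $K$ options, WMV will reduce to the following experiment. Fix positive probability vectors $\mu_1\ge\dots\ge\mu_K$ and $\nu_1\ge\dots\ge\nu_K$. The correct option receives the pair of ranks $(s,t)$ with probability $\mu_s\nu_t$. The remaining $\mu$-ranks are matched uniformly at random with the remaining $\nu$-ranks. The decision maker sees the $K$ pairs without knowing which is correct.

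Thus a given matching, with $(s,t)$ as its correct pair, has probability $\mu_s\nu_t/(K-1)!$. The optimal rule $G$ picks a pair maximizing $\mu_s\nu_t$. The rule $D$ picks a pair maximizing $\mu_s^\rho\nu_t$.

**Lemma 3.** *In this experiment, $W(\hat\omega)\ge\rho\,W(\omega)$.*

*Proof.* We first remove ties. Among the maximizers of $\mu_s^\rho\nu_t$, those with the smallest $\mu_s$ are the worst choices, and a slightly smaller exponent selects them. Any remaining tie for $D$ is between pairs with the same $\mu$-value and the same $\nu$-value. A small perturbation of $\mu$ and $\nu$ then changes both accuracies arbitrarily little. By passing to the limit, we may assume that neither rule has ties.

Condition on the ranks $(s,t)$ of the correct option, and list the other $\mu$-values in decreasing order. The event $\{D=O\}$ says that, for each $i$, the $i$th of these is matched with one of the $d_i$ smallest remaining $\nu$-values. Here $d_1\le\dots\le d_{K-1}$ depend only on $(s,t)$. The number of such matchings is

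$$
N(d)=\prod_i(d_i-i+1)_+ .
$$

The event $\{G=O\}$ has the same form for a sequence $d'$, and the intersection corresponds to the coordinatewise minimum $d\wedge d'$. We have

$$
N(d\wedge d')\,N(d\vee d')=N(d)\,N(d'),\qquad N(d\vee d')\le(K-1)! .
$$

So the two events are positively correlated. If $f(s,t)$ and $g(s,t)$ are their conditional probabilities, then

$$
\mathbb P(D=O,\ G\ne O\mid s,t)\le f(s,t)\,(1-g(s,t)).
$$

Both $f$ and $g$ are nonincreasing in $s$ and in $t$. Indeed, a better rank raises the score of the correct option and weakly lowers each entry of the sorted list of competing values.

Let $H=\mu_1/\mu_s\ge1$. On $\{D=O\}$, the posterior ratio of the pair chosen by $G$ to the pair chosen by $D$ is at most $H^{1-\rho}$. The loss is the expectation of this ratio minus one, taken over $\{D=O\}$. Hence

$$
\omega-\hat\omega\le\mathbb E\big[f\cdot(1-g)(H^{1-\rho}-1)\big]\le\hat\omega\;\mathbb E\big[\mathbf 1_{G\ne O}(H^{1-\rho}-1)\big],
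$$

where the last step is Harris's inequality for the independent ranks $s$ and $t$.

Choosing the pair with the top $\mu$-rank has accuracy $\mu_1$, so $\mathbb E(H-1)=K\mu_1-1\le K\omega-1$. It follows that $\mathbb E[H\mid G\ne O]\le(K-1)\omega/\varepsilon$. Jensen's inequality now gives

$$
\omega-\hat\omega\le\hat\omega\big(\varepsilon^\rho((K-1)\omega)^{1-\rho}-\varepsilon\big).
$$

This rearranges to $1/\hat\omega\le1+(K-1)e^{-\rho W(\omega)}$, which is the claim. ∎

## 5 Stability

### 5.1 Stability of Log-Odds

**Theorem 1.** *Let there be two equally likely options and any number of conditionally independent finite-valued sources. Every weighted rule with distortion at most $r$ satisfies*

$$
W(\hat\omega)\ge\frac{W(\omega)}{r}.
$$

*Conversely, every pair $\frac12<\hat\omega\le\omega<1$ satisfying this inequality arises from WMV with two sources, distortion at most $r$ and suitable tie-breaking.*

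*Proof.* The converse is Example 1. If no source is informative, both log-odds are zero. Otherwise we use the notation of Section 4.2.

The difference $v-\hat v$ can be written in two ways:

$$
[P(E)-Q(E)]+[Q(E')-P(E')]=v-\hat v=aA(z-u)+bB(z'-u').
$$

The second equality follows by expanding the definitions. Apply Lemma 2 twice, first with the first entries of both minima and then with the second entries. Substitute $a=v/(1-u)$, $A=\hat v/(1-z)$ and their primed analogues. This gives

$$
\frac{z-u^\rho}{(1-u)(1-z)}+\frac{z'-u'^\rho}{(1-u')(1-z')}\le0, \tag{6}
$$

$$
\frac{z^r-u}{(1-u)(1-z)}+\frac{z'^r-u'}{(1-u')(1-z')}\le0. \tag{7}
$$

Let $h(t)=1/(1-t)$. We claim that at least one of the following holds:

$$
h(z)+h(z')\le h(u^\rho)+h(u'^\rho), \tag{8}
$$

$$
h(z^r)+h(z'^r)\le h(u)+h(u'). \tag{9}
$$

If $z\le u^\rho$ and $z'\le u'^\rho$, then (8) holds. Otherwise, by symmetry, assume $z>u^\rho$. Then (6) forces $z'<u'^\rho$. So in both (6) and (7) the first term is positive and the second is negative. The function $\psi(t)=(1-t^r)/(1-t)$ is increasing on $(0,1)$, because $t^r$ is convex.

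- If $u\le u'$, multiply the first term of (6) by $\psi(u^\rho)$ and the second by $\psi(u'^\rho)\ge\psi(u^\rho)$. The sum stays nonpositive, and the result is (8).
- If $u>u'$, then $z>u^\rho>u'^\rho>z'$. Divide the first term of (7) by $\psi(z)$ and the second by $\psi(z')\le\psi(z)$. The sum stays nonpositive, and the result is (9).

This proves the claim.

Next put $\bar u=\varepsilon/\omega$ and $\bar z=\hat\varepsilon/\hat\omega$. Then

$$
h(\bar u)=\frac{a+b}{2v}=\frac{h(u)+h(u')}2,\qquad h(\bar z)=\frac{A+B}{2\hat v}=\frac{h(z)+h(z')}2 .
$$

Define $\varphi$ on $(1,\infty)$ by $\varphi(h(t))=h(t^r)$. At $t=e^{-2y}$, its derivative is $r\sinh^2y/\sinh^2(ry)$. This decreases in $y$, because $y\coth y$ increases. Since $h(e^{-2y})$ also decreases in $y$, the function $\varphi$ is increasing and convex. Its inverse, which sends $h(t)$ to $h(t^\rho)$, is concave.

If (8) holds, concavity gives $h(\bar z)\le h(\bar u^\rho)$. If (9) holds, convexity gives $h(\bar z^r)\le h(\bar u)$. In both cases $\bar z\le\bar u^\rho$, and taking logarithms completes the proof. ∎

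To express the result as a loss of accuracy, define

$$
\Gamma_K(r)=\max_{w\ge0}\,\big[\sigma(rw)-\sigma(w)\big].
$$

By Theorem 1, the worst loss for two equally likely options is exactly $\Gamma_2(r)$. For instance, $\Gamma_2(2)\approx0.150$.

The theorem also controls the *Stability of Optimality* gap of [1]. For a random trustworthiness vector $\boldsymbol P$, this gap is

$$
SoO(\boldsymbol P)=\mathbb E\,\omega(\boldsymbol P,\boldsymbol P)-\mathbb E\,\omega(\hat{\boldsymbol p},\boldsymbol P).
$$

**Corollary 1.** *Consider WMV with $K=2$. Let $\boldsymbol P\in(\frac12,1)^n$ have any joint distribution under which the trust vector $\hat{\boldsymbol p}$ has distortion at most $r$ almost surely. Then $SoO(\boldsymbol P)\le\Gamma_2(r)$. If, in addition, the coordinates of $\boldsymbol P$ are independent with means $\hat p_i$, then*

$$
SoO(\boldsymbol P)\le\sigma(rW(\omega_0))-\omega_0,\qquad\text{where }\omega_0=\omega(\hat{\boldsymbol p},\hat{\boldsymbol p}).
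$$

*Proof.* The first bound holds for each outcome of $\boldsymbol P$. For the second, the accuracy of a fixed rule is affine in each $p_i$, so $\mathbb E\,\omega(\hat{\boldsymbol p},\boldsymbol P)=\omega_0$. This is the Stability of Correctness of [1]. The map $t\mapsto\sigma(rW(t))$ is concave on $[\frac12,1)$, since its derivative at $t=\sigma(2y)$ is $r\cosh^2y/\cosh^2(ry)$. Apply Theorem 1 and Jensen's inequality. ∎

Neither bound involves $n$, although for small committees with unbiased trust the bound of [1] can be smaller.

Absolute errors in trust admit no such guarantee. Let every $p_i$ equal $\frac12+\delta$, let $\hat p_1=p_1$, and take all other trust values sufficiently close to $\frac12$. Each estimate is then within $\delta$ of the truth. Yet $\hat\omega=\frac12+\delta$, while $\omega\to1$ as $n\to\infty$.

### 5.2 Stability with Many Options

**Theorem 2.** *For WMV with $K$ equally likely options, uniformly spread errors, any number of independent sources and distortion at most $r$,*

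$$
\omega-\hat\omega\le\Gamma_K(r).
$$

*Equality is attained by two sources with suitable tie-breaking.*

*Proof.* Example 1 gives equality. For the bound, scale the estimated weights $\hat w_i$ so that $W(p_i)\in[\hat w_i,r\hat w_i]$ for all $i$.

Hold the rules $G$ and $D$ fixed. The difference of their accuracies is affine in each $p_i$. We can therefore move the $p_i$, one at a time, to endpoints of their intervals without decreasing this difference. Replacing $G$ by the new optimal rule does not decrease it either.

The sources now form two blocks, one with $W(p_i)=r\hat w_i$ and one with $W(p_i)=\hat w_i$. Let $\mu$ and $\nu$ be the posterior distributions of $O$ given the first and the second block, respectively. An empty block has the uniform posterior. Then $G$ maximizes $\mu(k)\nu(k)$ and $D$ maximizes $\mu(k)^\rho\nu(k)$.

Condition on the sorted entries of $\mu$ and of $\nu$, and rank equal entries in random order. Each block is invariant under relabeling the options, so these sorted entries are independent of $O$. By Bayes' rule, given $O=k$, a ranking by the first block that puts $k$ in position $s$ has probability $\mu_s/(K-1)!$. The same holds independently for the second block.

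This is the experiment of Section 4.3. By Lemma 3, the conditional loss is at most $\Gamma_K(r)$. Averaging completes the proof. ∎

The size of $\Gamma_K$ is easy to read off. With $t=\sigma(w)$,

$$
w\sigma'(w)=t(1-t)\Big(\ln\frac t{1-t}+\ln(K-1)\Big),
$$

and $t(1-t)\ln\frac t{1-t}<0.224$. Integrating with respect to $\ln w$ gives the upper bound below, and choosing $w=\ln(K-1)$ gives the lower bound:

$$
\tfrac12\tanh\frac{(r-1)\ln(K-1)}2\;\le\;\Gamma_K(r)\;\le\;\Big(0.224+\tfrac14\ln(K-1)\Big)\ln r .
$$

So the number of options matters even though the number of sources does not. As $K$ grows, the worst loss tends to zero exactly when $(r-1)\ln K\to0$.

One might hope that Theorem 1 holds unchanged for all $K$ and arbitrary sources. It does not. The next example was suggested by the weightings used to define the magnitude of a metric space [12].

**Example 2.** Take three equally likely options and two sources, with $c_1=\frac12$ and $c_2=1$.

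| Correct option | Source 1 reports $1,2,3$ | Source 2 reports $2,3$ |
|---|---|---|
| 1 | $0.996,\ 0.002,\ 0.002$ | $1/2,\ 1/2$ |
| 2 | $9/16,\ 7/20,\ 7/80$ | $2/3,\ 1/3$ |
| 3 | $9/16,\ 7/80,\ 7/20$ | $1/3,\ 2/3$ |

In each of the six cases, the report of source 2 maximizes $q_1q_2^2$. So following source 2 is a weighted rule of distortion $2$, with $\hat\omega=4/9$ and $W(\hat\omega)=\ln1.6$. Following source 1 shows that $\omega\ge1.696/3$. Hence $W(\omega)>\ln2.6>2W(\hat\omega)$.

### 5.3 Underestimation and Overestimation

With a uniform prior, only the ratios between the multipliers matter. A general prior supplies a reference point, relative to which sources can be underweighted or overweighted.

**Theorem 3.** *Consider any $K$, any positive prior, and conditionally independent finite-valued sources, with distortion at most $r$.*

**(a)** *In all cases,*

$$
\hat\varepsilon\le\varepsilon^{1/r}\big((K-1)\,\omega\big)^{1-1/r}.
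$$

**(b)** *If $c_i\le c_0$ for all $i$, or if the prior is uniform, then*

$$
\hat\varepsilon\le\varepsilon^{1/r}\big((K-1)\,\hat\omega\big)^{1-1/r}.
$$

*This also holds for dependent sources, if $q_i$ is the likelihood of $x_i$ given the earlier feedback and $c_0\ge c_1\ge\dots\ge c_n$.*

*For each bound, every equality pair with $0<\varepsilon<\hat\varepsilon$ and $\varepsilon+\hat\varepsilon<1$ is a limit of examples with one source. That source is overweighted in (a) and underweighted in (b).*

*Proof.* Fix $x$ and suppress it from the notation. For $k\ne D$, let $k^*=D$ if $k=G$, and $k^*=k$ otherwise. This is a bijection from the options other than $D$ to the options other than $G$. Hence

$$
\sum_x\sum_{k\ne D}J(k)=\hat\varepsilon,\qquad \sum_x\sum_{k\ne D}J(k^*)=\varepsilon .
$$

*Part (b).* Arrange the multipliers as in Lemma 1, and put $c_{n+1}=\rho$. The numbers $\lambda_\tau=(c_\tau-c_{\tau+1})/(1-\rho)$, for $0\le\tau\le n$, are nonnegative and sum to $1$. Let $Z_\tau(k)=\prod_{i>\tau}q_i(x_i|k)$. Summation by parts gives

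$$
M_n(k)=\ln J(k)-(1-\rho)\sum_\tau\lambda_\tau\ln Z_\tau(k),
$$

$$
m_n=\rho\ln R_n+(1-\rho)\sum_\tau\lambda_\tau\ln R_\tau .
$$

Subtracting, and writing $U(k)=R_ne^{-r\Delta_n(k)}$, we obtain

$$
J(k)=U(k)^\rho\prod_\tau\big(R_\tau Z_\tau(k)\big)^{(1-\rho)\lambda_\tau}.
$$

By part 2 of Lemma 1, $U(k)\le\min\{J(k),J(D)\}\le J(k^*)$. By parts 3 and 1,

$$
\sum_x\sum_{k\ne D}R_\tau Z_\tau(k)\le(K-1)\hat\omega .
$$

Summing over $x$ and $k\ne D$ and applying Hölder's inequality proves (b). Independence was used only to reorder the sources.

*Part (a).* Scale the multipliers into $[\rho,1]$, and treat the prior as factor $0$, with $q_0(k)=\pi_k$. For $t\in(0,1)$, let $I_t$ be the set of indices with $c_i>\rho+(1-\rho)t$. Let $Y_t(k)$ be the product of the factors with indices in $I_t$, and $X_t(k)$ the product of the others.

The weighted score of $k$ is at most that of $k^*$. Adding the difference of these scores to $\ln J(k)$ gives

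$$
\ln J(k)\le\rho\ln J(k^*)+(1-\rho)\int_0^1\ln\big(X_t(k)Y_t(k^*)\big)\,dt .
$$

By Hölder's inequality, it suffices to prove for every $t$ that

$$
\sum_x\sum_{k\ne D}X_t(k)Y_t(k^*)\le(K-1)\omega. \tag{10}
$$

Suppose first that $0\in I_t$. Bound $Y_t(k^*)$ by $\max_lY_t(l)$, and fix the feedback of the sources in $I_t$. On the remaining sources, $D$ is a weighted rule for a suitable prior with multiplier $1$. By part 3 of Lemma 1, the sum of $X_t(k)$ over their feedback and over $k\ne D$ is at most $K-1$. The sum of $\max_lY_t(l)$ over the fixed feedback is the optimal accuracy from the sources in $I_t$, which is at most $\omega$. This gives (10).

If $0\notin I_t$, exchange the roles of the two groups. Bound $X_t(k)$ by $\max_lX_t(l)$, sum over $k^*\ne G$, and apply Lemma 1 to $G$, whose multipliers all equal $1$.

*Sharpness.* Let $\pi_1=p$ and $\pi_k=py$ for $k\ne1$, where $0<y<1$ and $p+(K-1)py=1$. Take one source. Under option $k\ne1$ it reports $k$. Under option $1$ it reports each $k\ne1$ with probability $\zeta<1/(K-1)$, and otherwise reports $1$.

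- For (a), take $c_0=\rho$, $c_1=1$ and $\zeta=y^\rho$. A report $k\ne1$ ties options $1$ and $k$, and we let $D$ follow the report. The optimal rule always chooses $1$. Thus $\omega=p$, $\varepsilon=(K-1)py$ and $\hat\varepsilon=(K-1)py^\rho$.
- For (b), take $c_0=1$, $c_1=\rho$ and $\zeta=y^r$. The same tie occurs, and we let $D$ always choose $1$. The optimal rule follows the report. Thus $\hat\omega=p$, $\hat\varepsilon=(K-1)py$ and $\varepsilon=(K-1)py^r$.

Equality holds in both cases. The conditions $y<1$ and $\zeta<1/(K-1)$ are equivalent to $\varepsilon<\hat\varepsilon$ and $\varepsilon+\hat\varepsilon<1$, so all the stated pairs occur. Finally, replace the zero probabilities by $\eta>0$, adjust $\zeta$ to preserve the ties, and let $\eta\to0$. ∎

The two bounds differ only in having $\omega$ or $\hat\omega$ on the right, but the difference is substantial. Since $\varepsilon\le\hat\varepsilon$, part (b) implies $\hat\omega\ge1/K$ for every $r$: underweighting is never worse than guessing. In contrast, for $K=2$ and large $r$, the examples for (a) have $\omega$ close to $1$ and $\hat\omega$ close to $0$. This gives a precise worst-case form to the asymmetry observed in [1].

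Part (b) can also be written as

$$
W(\omega)\le rW(\hat\omega)+\ln(\omega/\hat\omega).
$$

So the log-odds inequality holds for all $K$ and a uniform prior, up to an additive term. Example 2 shows that this term cannot simply be dropped.

## 6 Conclusion and Future Work

For independent sources and equally likely options, the worst loss of WMV under relative errors in the weights is already reached with two sources. With two options, the full relation between ideal and practical accuracy is the log-odds inequality of Theorem 1, and it extends to arbitrary finite-valued signals. With a general prior, Theorem 3 quantifies the advantage of underweighting.

Several questions remain. For WMV with $K\ge3$ we determined the worst loss, but we do not know whether $W(\hat\omega)\ge W(\omega)/r$ always holds. Example 2 does not settle this, because its errors are not uniformly spread. Distortion is also a maximum over the sources, so one nearly uninformative source can make it large. An exact result for an averaged measure of error would be useful. Finally, for asymmetric sources we allowed one multiplier per source, which does not cover arbitrary errors in an estimated confusion matrix.
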